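# Time–sample trade-offs for exact nonnegative matrix factorization over rational functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonnegative matrix factorization over rational functions (R-NMF), $r$ sources of degree $(d_1,d_2)$ must be recovered from mixtures sampled at $m$ points. The factorization is known to be unique for $m>d_1+rd_2$ under a condition on the poles, and for $m>d_1+d_2+r$ when the sources are generic. We study the cost of computing it between these bounds, for noiseless data of rank $r$ and input length $L$.

For generic sources with $d_2\ge3$ and $m>d_1+d_2+r$, we recover the sources by linear algebra in time $L^{O(1+rd_2/(m-d_1))}$. In this range, any fixed fraction of the term $rd_2$ thus suffices for polynomial time.

We then determine the worst-case exponent up to a constant factor. Suppose that the sources have pairwise coprime denominators of degree $d_2$, and that up to scaling they are the only functions of degree at most $(d_1,d_2)$ in the span of the data. If $m>d_1+(r-\kappa)d_2$, a randomized algorithm recovers them in time $L^{O(\kappa+1)}$. Under the randomized Exponential Time Hypothesis, the exponent must grow linearly with $\kappa$. For $\kappa\le r^\varepsilon$, with any fixed $\varepsilon>0$, recovery is NP-hard under randomized reductions.

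**Index Terms:** nonnegative matrix factorization, rational functions, blind source separation, linearization, computational complexity

## I. Introduction

Nonnegative matrix factorization (NMF) writes a data matrix as $Y=AX^\top$, where the $r$ columns of $A$ are nonnegative sources and $X$ holds nonnegative weights [2]. Without further assumptions the factors need not be unique, and computing them is NP-hard [3].

Hautecoeur, De Lathauwer, Gillis and Glineur [1] address the first difficulty by requiring the sources to be sampled rational functions. They prove that the factorization is essentially unique if the sources have enough unshared poles and the number of samples satisfies

$$m>d_1+rd_2. \tag{1}$$

Their algorithms are local, and they report that these can miss the sources even on noiseless data. This leaves the question of when the unique factorization can be computed efficiently.

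Bound (1) is not needed for uniqueness. Domanov and De Lathauwer [5, Sec. IV-C] show that generic sources are already determined when

$$m>d_1+d_2+r. \tag{2}$$

Well below (1), however, a mixture has more poles than samples, so its poles cannot be located by rational interpolation. We know of no earlier polynomial-time guarantee in this regime when $r$ and the degrees both grow.

We define the problem for exact data of rank $r$ in Section II. In Section III we show that, for $d_2\ge3$ and $1\le k\le r$, generic sources can be recovered from any

$$m>d_1+r+\lceil r/k\rceil\, d_2 \tag{3}$$

samples, using one linear system with $r\binom{d_2+k}{k}$ unknowns and one eigenvalue problem. For fixed $k$ this takes polynomial time. For $k=r$ it reaches (2).

The worst case is different. We consider sources with $d_2$ poles each and no shared poles, such that the span of the data contains no other rational function of the allowed degrees. In Section IV we give a randomized algorithm for which each block of $d_2$ samples missing from (1) costs a polynomial factor in time. In Section V we prove that this cost is necessary under the randomized Exponential Time Hypothesis (ETH). We also prove NP-hardness, under randomized reductions, when only a vanishing fraction of the samples in (1) is missing. In this sense, (1) is the threshold of worst-case tractability for these instances.

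## II. Exact NMF using rational functions

### A. The recovery problem

Let $\tau=(\tau_1,\dots,\tau_m)$ be distinct real points, let $T$ be the smallest interval containing them, and let $N(t)=\prod_i(t-\tau_i)$. Write $\mathcal P^d$ for the real polynomials of degree at most $d$. A function has *type* $(d_1,d_2)$ if it equals $h/g$, where $h\in\mathcal P^{d_1}$, $g\in\mathcal P^{d_2}$, and $g$ has no zero in $\tau$.

We assume throughout that $r\ge2$, $d_2\ge1$ and $m>d_1+d_2$. Two functions of type $(d_1,d_2)$ that agree on $\tau$ are then equal.

**Definition 1.** An *instance* is a matrix $Y=AX^\top\in\mathbb R^{m\times n}$ of rank $r$, where $X\in\mathbb R_+^{n\times r}$ and $A_{:j}=f_j(\tau)$. The *sources* $f_j=h_j/g_j$ have type $(d_1,d_2)$ and are nonnegative on $T$. To *recover the sources* is to compute the columns of $A$, up to order and scaling, from $Y,\tau,d_1,d_2$.

The matrix $X$ is then given by a linear system.

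**Definition 2.** An instance is *identifiable* if every function $f$ of type $(d_1,d_2)$ with $f(\tau)$ in the column space of $Y$ is a multiple of a source. It is *coprime* if each $g_j$ has degree exactly $d_2$ and is coprime to $h_j$ and to every other $g_i$.

Identifiability implies essential uniqueness, since the columns of any other factor $A'$ lie in the column space of $Y$. This is how uniqueness is proved in [1]. It is a stronger property, because it makes no use of nonnegativity.

**Definition 3.** The *deficit* of an instance is the least integer $\kappa\ge0$ such that $m>d_1+(r-\kappa)d_2$.

Thus $\kappa\le r-1$, and (1) says that $\kappa=0$.

Running times count bit operations on rational input of length $L$. Each recovered column is returned as a vector of real algebraic numbers.

### B. Existing approaches

Debals, Van Barel and De Lathauwer [4] separate rational sources through a block term decomposition of a tensor of Löwner matrices. Algebraic algorithms for this decomposition are compared in [6, Table 1.1]. For sources of degree $(d,d)$, they either need a Löwner dimension larger than $(r-1)d$, or work with about $\binom{r+d}{d+1}$ unknowns.

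Solving bilinear equations by multiplying them by monomials and linearizing is a standard idea. It is analyzed for generic bilinear systems in [7] and used for tensor decomposition in [8]. Johnston, Lovitz and Vijayaraghavan [9] recover generic points of a variety from a generic subspace containing them, in polynomial time when the equations have bounded degree.

These results do not give (3). The bilinear system of R-NMF has far fewer parameters than a generic one, and the Löwner minors have degree $d+1$. The main task in Section III is to determine the rank of the linearized system despite this structure.

### C. Linear relations

Let $B\in\mathbb R^{m\times r}$ and $k\ge1$. Consider vectors $a=(a_1,\dots,a_r)$ of symmetric polynomials in $x_1,\dots,x_k$, of degree at most $d_2$ in each variable. Let $E_k(B)$ be the space of those $a$ such that, for every fixed $x_2,\dots,x_k$, some $h\in\mathcal P^{d_1}$ satisfies

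$$\sum_{j=1}^r B_{ij}\,a_j(\tau_i,x_2,\dots,x_k)=h(\tau_i),\qquad i=1,\dots,m. \tag{4}$$

Index the coefficients of $a_j$ by multisets of $k$ exponents from $\{0,\dots,d_2\}$. A vector $z\in\mathbb R^m$ samples a polynomial in $\mathcal P^{d_1}$ exactly when $\sum_i z_i\tau_i^l/N'(\tau_i)=0$ for $0\le l\le m-d_1-2$. Hence $E_k(B)$ is the solution space of

$$\sum_{j=1}^r\sum_{e=0}^{d_2}\Big(\sum_{i=1}^m\frac{B_{ij}\,\tau_i^{l+e}}{N'(\tau_i)}\Big)\,a_{j,\beta\cup\{e\}}=0, \tag{5}$$

where $0\le l\le m-d_1-2$ and $\beta$ ranges over multisets of $k-1$ exponents. This system has $r\binom{d_2+k}{k}$ unknowns and $(m-d_1-1)\binom{d_2+k-1}{k-1}$ equations.

If $f=h/g$ has type $(d_1,d_2)$ and $f(\tau)=Bc$, then

$$g^{\otimes k}c\in E_k(B),\qquad\text{where } g^{\otimes k}=g(x_1)\cdots g(x_k). \tag{6}$$

In both algorithms below, $B$ consists of $r$ independent columns of $Y$. Then $B=AG$ with $G$ invertible, and $a\in E_k(B)$ if and only if $Ga\in E_k(A)$. We put $c^{(j)}=G^{-1}e_j$, so that $Bc^{(j)}=A_{:j}$.

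## III. Recovery of generic sources

By (6), the sources give $r$ independent elements of $E_k(B)$. When these span the space, an eigenvalue problem can separate them.

> **Algorithm 1** (linearization at level $k$)
>
> 1. Compute a basis $a^{(1)},\dots,a^{(r)}$ of $E_k(B)$ from (5).
> 2. Form the $r\times r$ matrices $M_i=[\,a^{(l)}(\tau_i,\tau_1,\dots,\tau_1)\,]_{l=1}^r$ for $i=1,2$.
> 3. For each eigenvalue of $M_2M_1^{-1}$, take an eigenvector $c$ and return $Bc$.

To prove that $\dim E_k(A)=r$ generically, it is enough to find one example. We use sources that share many poles. Their total number of poles is then small, and (4) becomes an identity between functions.

The first lemma is a form of Chung–Yao interpolation [10].

**Lemma 1.** Let $\Pi$ be a set of $d+k$ real numbers. A symmetric polynomial in $k$ variables, of degree at most $d$ in each, is determined by its values at the $k$-subsets of $\Pi$.

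*Proof.* These polynomials form a space of dimension $\binom{d+k}{k}$, which is also the number of $k$-subsets. For such a subset $I$, the polynomial $\prod_{l=1}^k\prod_{s\in\Pi\setminus I}(x_l-s)$ is nonzero at $I$ and zero at all the others. The evaluation map is therefore onto, and hence injective. ∎

We also use the GM-MDS theorem of Lovett [11] and of Yildiz and Hassibi [12].

**Lemma 2 ([11], [12]).** Let $Z_0,\dots,Z_k$ be index sets of size $k$ such that $|\bigcap_{j\in J}Z_j|\le k+1-|J|$ for every nonempty $J\subseteq\{0,\dots,k\}$. Then the coefficient determinant of the $k+1$ polynomials $\prod_{i\in Z_j}(t-s_i)$ is a nonzero polynomial in the variables $s_i$.

For a finite set $S$ of reals, write $g_S=\prod_{s\in S}(t-s)$.

**Lemma 3.** Let $d\ge3$ and $k\ge1$. Let $\Pi=\{s_1,\dots,s_{d+k}\}$ consist of generic reals, and put

$$S_j=\{s_j,s_{j+1},\dots,s_{j+d-2}\}\cup\{s_{j+d}\},\qquad j=1,\dots,k.$$

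Let $S\subset\Pi$ have size $d$, and let $c\in\mathbb R^k$ be nonzero. If $\sum_jc_j/g_{S_j}$ has no pole outside $S$, then for some $j$ we have $S=S_j$ and $c\in\mathbb Re_j$.

*Proof.* We first check that

$$\Big|\bigcup_{j\in J}S_j\Big|\ge d+|J|\qquad\text{whenever }|J|\ge2. \tag{7}$$

The union $S_i\cup S_{i+1}=\{s_i,\dots,s_{i+d+1}\}$ has size $d+2$. If $j\ge i+2$, then $s_i$ and $s_{i+1}$ lie in $S_i\setminus S_j$, because $d\ge3$. This proves (7) for pairs. Each further set, taken in increasing order, adds the new element $s_{j+d}$.

Let $S_0\subset\Pi$ be any $d$-subset other than $S_1,\dots,S_k$. One exists, since $\binom{d+k}{k}>k$. By (7) and the bound $|S_0\cup S_j|\ge d+1$, every nonempty $J\subseteq\{0,\dots,k\}$ satisfies $|\bigcup_{j\in J}S_j|\ge d+|J|-1$. The complements $\Pi\setminus S_j$ therefore satisfy the hypothesis of Lemma 2. Dividing by $g_\Pi$ shows that

$$1/g_{S_0},\ 1/g_{S_1},\ \dots,\ 1/g_{S_k}$$

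are linearly independent. For generic $\Pi$ this holds for all of the finitely many choices of $S_0$.

The function $\sum_jc_j/g_{S_j}$ has only simple poles and is $O(t^{-d})$ at infinity. If its poles lie in $S$, it is a multiple of $1/g_S$. The independence just proved forces $S=S_j$ for some $j$, and then $c\in\mathbb Re_j$. ∎

**Lemma 4.** Let $d_2\ge3$ and assume (3). There are $r$ functions of type $(d_1,d_2)$ whose sample matrix $A^\circ$ satisfies $\dim E_k(A^\circ)\le r$.

*Proof.* Split the $r$ indices into $\lceil r/k\rceil$ groups of size at most $k$. Give each group its own set $\Pi$ from Lemma 3, with $d=d_2$. Choose these sets disjoint from one another and from $\tau$.

To a group of size $k'$ assign the functions $1/g_{S_1},\dots,1/g_{S_{k'}}$. They have at most $d_2+k'$ distinct poles. The resulting functions $f_1^\circ,\dots,f_r^\circ$ therefore have $P\le r+\lceil r/k\rceil d_2$ distinct poles in total.

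Let $a\in E_k(A^\circ)$, and fix $x_2,\dots,x_k$. For some $h\in\mathcal P^{d_1}$, the function

$$\sum_j a_j(t,x_2,\dots,x_k)f_j^\circ(t)-h(t)$$

vanishes on $\tau$. Over the common denominator, its numerator has degree at most $d_1+P<m$. The function is thus zero, and so are all its residues.

Now fix a group and a $k$-subset $I$ of its set $\Pi$. Put $c_j=a_j(I)$ for the members $j$ of the group, and pad $c$ with zeros if $k'<k$. Since the $a_j$ are symmetric, any $s\in I$ can be placed in the first argument. Taking the residue at $s$ gives

$$\sum_j c_j\operatorname{Res}_{s}(1/g_{S_j})=0\qquad\text{for all }s\in I.$$

So $\sum_jc_j/g_{S_j}$ has no pole outside $\Pi\setminus I$. By Lemma 3, $a_j(I)=0$ unless $I=\Pi\setminus S_j$. By Lemma 1, each of the $r$ polynomials $a_j$ is then determined by a single number. ∎

**Theorem 1.** Let $d_2\ge3$ and $1\le k\le r$, and let $\tau$ be any $m$ distinct points with $m$ satisfying (3). There is a nonzero polynomial $\Phi$ in the coefficients of $h_1,g_1,\dots,h_r,g_r$ with the following property. Whenever $\Phi\ne0$ and $X$ has rank $r$, the matrix $Y=AX^\top$ has rank $r$, the instance is identifiable, and Algorithm 1 recovers the sources.

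*Proof.* The matrix of (5), with $B=A$, depends linearly on $A$. By Lemma 4, one of its minors of order $r\binom{d_2+k}{k}-r$ is nonzero at $A^\circ$. Substitute $A_{ij}=h_j(\tau_i)/g_j(\tau_i)$ in this minor and clear denominators. Multiply the resulting nonzero polynomial by

$$\prod_{i,j}g_j(\tau_i)\ \prod_{i<j}\big(g_i(\tau_1)g_j(\tau_2)-g_i(\tau_2)g_j(\tau_1)\big)$$

to obtain $\Phi$. If $\Phi\ne0$, then $\dim E_k(A)\le r$, and (6) gives

$$E_k(A)=\operatorname{span}\{g_j^{\otimes k}e_j:1\le j\le r\}. \tag{8}$$

Evaluation at $(\tau_1,\dots,\tau_1)$ is injective on this space. If $Ac=0$, then $(t-\tau_1)^{\otimes k}c$ belongs to $E_k(A)$ and evaluates to zero there, so $c=0$. Thus $A$ and $Y$ have rank $r$.

Suppose that $h/g$ has type $(d_1,d_2)$ and samples $Ac$. By (6) and (8), $g$ is proportional to $g_j$ whenever $c_j\ne0$. The $g_j$ are pairwise nonproportional, so at most one $c_j$ is nonzero. This proves identifiability.

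Finally, (8) shows that for some invertible matrix $W$,

$$M_i=G^{-1}\operatorname{diag}\big(g_j(\tau_i)g_j(\tau_1)^{k-1}\big)\,W,\qquad i=1,2.$$

Hence $M_2M_1^{-1}$ has the distinct eigenvalues $g_j(\tau_2)/g_j(\tau_1)$, with eigenvectors $c^{(j)}$. ∎

The coefficients for which all $h_j$ and $g_j$ are positive on $T$ form a nonempty open set. Theorem 1 applies almost everywhere on this set, although the example in Lemma 4 need not be nonnegative.

**Corollary 1.** If $d_2\ge3$ and $m>d_1+d_2+r$, generic sources can be recovered in deterministic time $L^{O(1+rd_2/(m-d_1))}$. For every fixed $\varepsilon>0$, the time is polynomial when $m>d_1+\max(d_2+r,\ \varepsilon rd_2)$.

*Proof.* Put $\mu=m-d_1$, $b=\lfloor(\mu-r-1)/d_2\rfloor\ge1$ and $k=\lceil r/b\rceil$. Then (3) holds. Algorithm 1 takes time polynomial in $L$ and in $\binom{d_2+k}{k}\le(d_2+r)^{\min(d_2,k)}$.

If $\mu\le2(r+1)$, then $d_2\le3rd_2/\mu$. Otherwise $b\ge\mu/(4d_2)$, so $k\le1+4rd_2/\mu$. ∎

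Note that (3) is exactly the threshold for $\dim E_k(A)=r$ whenever $k$ divides $r$ and $\binom{d_2+k-1}{k-1}>r$. Indeed, counting equations and unknowns in (5) shows that $\dim E_k(A)=r$ requires

$$m-d_1-1\ \ge\ r+\frac{rd_2}{k}-r\Big/\binom{d_2+k-1}{k-1}.$$

Under these two conditions, integrality turns this inequality into (3).

## IV. Recovery of coprime sources

We now drop genericity. The space $E_1(B)$ may then contain many elements that do not come from sources. We isolate each source by additional linear equations that depend on only $\kappa+1$ unknown scalars. This is similar in spirit to the kernel attack on MinRank [13], which guesses enough data to make the problem linear.

**Lemma 5.** Consider a coprime instance of deficit $\kappa$. If $a\in E_1(A)$ has at least $\kappa$ zero components, then each $a_j$ is a scalar multiple of $g_j$.

*Proof.* Let $J$ index the nonzero components, and take $h$ as in (4). The polynomial

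$$\Big(\sum_{j\in J}a_jf_j-h\Big)\prod_{j\in J}g_j$$

vanishes on $\tau$ and has degree at most $d_1+(r-\kappa)d_2<m$. It is therefore zero. Reducing modulo $g_j$ and using coprimality shows that $g_j$ divides $a_j$. Finally, $\deg a_j\le d_2=\deg g_j$. ∎

Fix $\xi\in\mathbb R$ and $\gamma_0,\dots,\gamma_\kappa\in\mathbb R^r$. For $\theta\in\mathbb R^{\kappa+1}$, consider the linear system

$$a\in E_1(B),\qquad a(\xi)=\theta_0\,a(\tau_1),\qquad \gamma_l^\top a=\theta_l\,\gamma_0^\top a\quad(1\le l\le\kappa). \tag{9}$$

The last equations are identities between polynomials. The system has $n_0=r(d_2+1)$ unknowns, and its matrix $M(\theta)$ is affine in $\theta$. If $\gamma_0^\top c^{(j)}\ne0$, then $g_jc^{(j)}$ solves (9) for exactly one parameter, namely

$$\theta^{(j)}=\Big(\frac{g_j(\xi)}{g_j(\tau_1)},\ \frac{\gamma_1^\top c^{(j)}}{\gamma_0^\top c^{(j)}},\ \dots,\ \frac{\gamma_\kappa^\top c^{(j)}}{\gamma_0^\top c^{(j)}}\Big).$$

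**Lemma 6.** Consider a coprime instance of deficit $\kappa$. Draw $\xi$ and the entries of the $\gamma_l$ independently and uniformly from $\{1,\dots,2n_0^2\}$. With probability at least $1/2$, for every $j$ we have $\gamma_0^\top c^{(j)}\ne0$ and $\ker M(\theta^{(j)})=\mathbb R\,g_jc^{(j)}$.

*Proof.* Fix $j$. Substitute $\theta^{(j)}$ in (9) and clear denominators. The equations added to $a\in E_1(B)$ become

$$g_j(\tau_1)a(\xi)=g_j(\xi)a(\tau_1),\qquad(\gamma_0^\top c^{(j)})\,\gamma_l^\top a=(\gamma_l^\top c^{(j)})\,\gamma_0^\top a.$$

Their coefficients are polynomials in $(\xi,\gamma)$ of degree at most $d_2+1$. The vector $g_jc^{(j)}$ is always a solution.

We exhibit a choice for which it spans all solutions. Take $\gamma_0^\top$ to be row $j$ of $G$, and take $\gamma_1^\top,\dots,\gamma_\kappa^\top$ to be $\kappa$ other distinct rows. The equations then force $\kappa$ components of $Ga\in E_1(A)$ to vanish. By Lemma 5, $(Ga)_i=\lambda_ig_i$ for all $i$. The remaining equation reads

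$$\lambda_i\big(g_j(\tau_1)g_i(\xi)-g_j(\xi)g_i(\tau_1)\big)=0,\qquad i=1,\dots,r.$$

For $i\ne j$ the bracket is a nonzero polynomial in $\xi$. A suitable $\xi$ thus gives $\lambda_i=0$ for all $i\ne j$.

It follows that some minor of order $n_0-1$ is a nonzero polynomial in $(\xi,\gamma)$. Multiply these minors and the forms $\gamma_0^\top c^{(j)}$ over all $j$. The product is nonzero and has degree at most $rn_0(d_2+1)=n_0^2$. The Schwartz–Zippel lemma completes the proof. ∎

To find the points $\theta^{(j)}$ we use the following result [14, Ch. 13]. Given $s$ integer polynomials of degree at most $D\ge2$ in $p$ variables, one can compute a real algebraic point in each connected component of each realizable sign condition, together with the signs there. The time is $(sD)^{O(p)}$ times a polynomial in the coefficient length.

Each column $w(\theta)$ of the adjugate of $M(\theta)^\top M(\theta)$ can be read as a vector of $r$ polynomials in $\mathcal P^{d_2}$. Let $\Theta_w$ be the set of $\theta\in\mathbb R^{\kappa+1}$ such that:

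- $M(\theta)w(\theta)=0$;
- all $2\times2$ minors of the $r\times(d_2+1)$ coefficient matrix of $w(\theta)$ vanish;
- $\|w(\theta)(\tau_i)\|^2>0$ for every $i$.

> **Algorithm 2** (search over $\kappa+1$ parameters)
>
> 1. Draw $\xi,\gamma_0,\dots,\gamma_\kappa$ as in Lemma 6.
> 2. For each column $w$, compute a point $\theta$ in each component of $\Theta_w$, and record the vector $B\,w(\theta)(\tau_1)$.
> 3. If $r$ pairwise nonproportional vectors were recorded, return them. Otherwise start again.

**Theorem 2.** On every coprime and identifiable instance of deficit $\kappa$, Algorithm 2 recovers the sources in expected time $L^{O(\kappa+1)}$.

*Proof.* Let $\theta\in\Theta_w$. Then $w(\theta)=gc\in E_1(B)$, where $c\ne0$ and $g$ has no zero in $\tau$. By (4), $Bc$ samples a function $h/g$ of type $(d_1,d_2)$. By identifiability, this function is a nonzero multiple of some $f_j$. Every recorded vector is therefore a nonzero multiple of a column of $A$, and any output is correct. Since $h_j/g_j$ is in lowest terms and $\deg g_j=d_2$, the vector $w(\theta)$ is moreover a multiple of $g_jc^{(j)}$.

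Suppose that the event of Lemma 6 occurs. By the previous paragraph, every $\Theta_w$ is contained in the finite set $\{\theta^{(1)},\dots,\theta^{(r)}\}$. Conversely, $M^\top M$ has nullity one at $\theta^{(j)}$. Its adjugate then has a nonzero column $w$, which spans the kernel, so $\theta^{(j)}\in\Theta_w$. Step 2 thus finds all the sources. The expected number of rounds is at most two.

Each $\Theta_w$ is defined by $L^{O(1)}$ polynomials in $\kappa+1$ variables. They have degree $O(n_0)$ and coefficient length $L^{O(1)}$, and they can be computed by interpolation in time $L^{O(\kappa+1)}$. The same bound holds for computing the points and comparing the recorded vectors. ∎

For $\kappa=0$, Lemma 5 and (6) show that every coprime instance is identifiable. So under (1), coprimality alone gives recovery in expected polynomial time.

## V. Hardness below the sample bound

We reduce from $k$-SUM. Its input consists of distinct integers $u_1,\dots,u_d\ge2$ and a positive integer $\sigma$. A *solution* is a set of $k$ of the $u_i$ with sum $\sigma$. We assume $2\le k\le d-2$.

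As in the hardness proof of Guruswami and Vardy for Reed–Solomon decoding [15], solutions correspond to polynomials $u^k-\sigma u^{k-1}+\cdots$ with $k$ roots in a given set. Here the coefficients of lower degree must be supplied by mixing sources that have no poles in common. We achieve this by placing the poles of these sources on level sets of one polynomial.

### A. Construction

Set $n=r=d_1=d_2=d$, and let $\tau$ consist of

$$m=(d-k+2)d+k-1$$

equispaced points in $[-1,1]$. The deficit is then $\kappa=k-1$. Define

$$\varphi(t)=t+\prod_{i=1}^d(t-u_i).$$

Let $\mathcal S$ consist of the $u_i$ and the $k$ smallest integers larger than $\sigma$ and all the $u_i$. Then $\varphi(u_i)=u_i$, and $\varphi$ is positive and injective on $\mathcal S$. Its values at the added points exceed $\sigma$. The solutions are therefore exactly the $k$-subsets $I\subset\mathcal S$ with $\sum_{s\in I}\varphi(s)=\sigma$.

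For $j=1,\dots,d-1$, put

$$v_j=-j-1-\prod_i(u_i+1),\qquad g_j=\varphi-v_j.$$

The $g_j$ are pairwise coprime, are at least $1$ on $[-1,1]$, and are positive on $\mathcal S$. Let

$$D(t)=\prod_{s\in\mathcal S}(t-s),\qquad\Omega(u)=\prod_{j=1}^{d-1}(u-v_j).$$

Define $b_j\in\mathcal P^{d-1}$ by $b_jD\equiv N\pmod{g_j}$. It is coprime to $g_j$, because $N$ is. For a polynomial $H$, define

$$F_H(t)=\sum_{s\in\mathcal S}\frac{w_s\,H(\varphi(s))}{t-s},\qquad w_s=\frac{N(s)}{D'(s)\,\Omega(\varphi(s))}\ne0.$$

Put $H_0(u)=u^k-\sigma u^{k-1}$. For a solution $I$, put $H_I(u)=\prod_{s\in I}(u-\varphi(s))$, so that $\deg(H_I-H_0)\le k-2$.

Let $U$ be the maximum of $\sigma$, the $|v_j|$ and the $\varphi(s)$ for $s\in\mathcal S$. Let $C$ be the least integer larger than

$$\max_j\|b_j\|_1+(3U)^k\Big(1+\sum_s|w_s|\Big),$$

where $\|\cdot\|_1$ is the sum of the absolute values of the coefficients. Finally, define

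$$f_j=C+b_j/g_j,\qquad y=C+F_{H_0},\qquad f_I=C+F_{H_I},$$

$$Y=\Big[\,f_1(\tau),\ \dots,\ f_{d-1}(\tau),\ \ y(\tau)+C\sum_jf_j(\tau)\,\Big]. \tag{10}$$

This matrix can be computed in polynomial time without knowing a solution. The functions $f_j$ and $f_I$ have type $(d,d)$, and they are positive on $[-1,1]$ by the choice of $C$. Each has exactly $d$ poles, counted with multiplicity. The poles of $f_I$ are the points of $\mathcal S\setminus I$.

### B. The rational functions in the span of the data

**Lemma 7.** If $\deg H\le k-2$, then

$$\frac{N\,H(\varphi)}{D\,\Omega(\varphi)}=F_H+\sum_{j=1}^{d-1}\frac{H(v_j)}{\Omega'(v_j)}\,f_j. \tag{11}$$

In particular, the right side vanishes on $\tau$.

*Proof.* On the left, the numerator has degree at most $m+(k-2)d=d^2+k-1$, and the denominator has degree $d^2+k$. Expand this fraction over the pairwise coprime factors $D,g_1,\dots,g_{d-1}$.

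The part over $D$ is $F_H$. Since $\varphi\equiv v_j\pmod{g_j}$, the numerator over $g_j$ is $b_jH(v_j)/\Omega'(v_j)$. Moreover $\sum_jH(v_j)/\Omega'(v_j)=0$, because $\deg H\le\deg\Omega-2$. Replacing each $b_j/g_j$ by $f_j$ therefore leaves the sum unchanged. ∎

**Lemma 8.** The vectors $y(\tau),f_1(\tau),\dots,f_{d-1}(\tau)$ are linearly independent. If $f$ has type $(d,d)$ and $f(\tau)$ lies in their span, then $f$ is a multiple of some $f_j$, or of $f_I$ for some solution $I$.

*Proof.* Write $f=h/g$, and suppose that $f-\alpha y-\sum_jc_jf_j$ vanishes on $\tau$. Its product with $gD\,\Omega(\varphi)$ is a polynomial of degree at most $d^2+d+k$ that is divisible by $N$. Thus

$$f=\alpha y+\sum_jc_jf_j+\frac{N}{D\,\Omega(\varphi)}\cdot\frac pg,\qquad\deg p\le(k-1)d+1. \tag{12}$$

Clear denominators in (12) and reduce modulo $g_j$. Since $b_jD\equiv N$ and $N$ is invertible modulo $g_j$, we obtain

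$$p\equiv-c_j\,\Omega'(v_j)\,g\pmod{g_j}. \tag{13}$$

We next show that $p/g$ is a function of $\varphi$. Repeated division by $\varphi$ gives

$$p=\sum_{l=0}^{d-1}t^l\,p_l(\varphi),\qquad g=\sum_{l=0}^{d-1}t^l\,q_l(\varphi),$$

with $\deg p_l\le k-1$ and $\deg q_l\le1$. By (13), $p_l(v_j)=-c_j\Omega'(v_j)q_l(v_j)$ for all $l$ and $j$. Each polynomial $p_lq_{l'}-p_{l'}q_l$ has degree at most $k$ and vanishes at the $d-1\ge k+1$ points $v_j$. It is therefore zero. Hence

$$p/g=P(\varphi)/Q(\varphi),$$

where $P$ and $Q$ are coprime, $\deg P\le k-1$, and $Q$ is monic of degree at most one.

Put $K=\alpha H_0Q+P$. By (12), at each $s\in\mathcal S$ with $Q(\varphi(s))\ne0$, the residue of $f$ is

$$w_s\,K(\varphi(s))/Q(\varphi(s)). \tag{14}$$

*Case $\deg Q=1$.* The polynomials $P(\varphi)$ and $Q(\varphi)$ are coprime, so $Q(\varphi)$ divides $g$. Comparing degrees shows that $g$ is proportional to $Q(\varphi)$. All the residues (14) then vanish, so $K$ has at least $d+k-1>k+1$ roots. Thus $K=0$, and $Q$ divides $P$. This is a contradiction.

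*Case $Q=1$ and $K=0$.* Since $\deg P<k$, we have $\alpha=0$ and $P=0$. So $f=\sum_jc_jf_j$ as functions. The $f_j$ have $d$ poles each and share none, so at most one $c_j$ is nonzero.

*Case $Q=1$ and $K\ne0$.* As $\deg K\le k$, at least $d$ of the $d+k$ residues (14) are nonzero. But $f$ has at most $d$ poles. Hence $\deg g=d$, all poles of $f$ lie in $\mathcal S$, and the residues vanish on a set $I$ of exactly $k$ points. In particular $\deg K=k$, so $\alpha\ne0$.

From $p=g\,P(\varphi)$ and the degree bound in (12), we get $\deg P\le k-2$. The roots of $K=\alpha H_0+P$ therefore sum to $\sigma$. Thus $I$ is a solution and $K=\alpha H_I$. Substituting (11), with $H=P$, in (12) gives $f=\alpha f_I+\sum_jc_j'f_j$ for some scalars $c_j'$. They all vanish, since $f$ has no pole outside $\mathcal S$.

This proves the second claim. For the first, take $f=0$. Only the second case is then possible, and it gives $\alpha=0$ and $c=0$. ∎

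### C. The lower bounds

The randomized ETH states that, for some $\delta_0>0$, no bounded-error algorithm solves 3-SAT with $\nu$ variables in time $O(2^{\delta_0\nu})$; see [16]. Below, a randomized recovery algorithm must succeed with probability at least $2/3$ on each instance of the stated class.

**Theorem 3.** Consider the coprime and identifiable instances with $n=r=d_1=d_2$ and equispaced points in $[-1,1]$.

(a) Fix $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm recovers the sources on all such instances with $\kappa\le r^\varepsilon$.

(b) Assume the randomized ETH. There is a constant $\delta>0$ such that, for every sufficiently large fixed $\kappa$, no randomized algorithm recovers the sources in time $O(L^{\delta\kappa})$ on all such instances of deficit $\kappa$.

*Proof.* Suppose that the $k$-SUM input has exactly one solution $I$. Lemma 7, applied to $H_I-H_0$, gives

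$$y(\tau)=f_I(\tau)+\sum_j\mu_jf_j(\tau),\qquad\mu_j=\frac{(H_I-H_0)(v_j)}{\Omega'(v_j)}.$$

Here $|\mu_j|\le(2U)^k+2U^k<C$. The last column of (10) is therefore $f_I(\tau)+\sum_j(C+\mu_j)f_j(\tau)$, with positive weights.

So $Y$ is a nonnegative mixture of the sources $f_1,\dots,f_{d-1},f_I$, and the instance is coprime. By Lemma 8 it has rank $r$ and is identifiable. From the recovered columns, rational interpolation gives the poles of $f_I$, and hence $I$. A recovery algorithm thus solves uniquely solvable $k$-SUM. On other inputs we stop it at its time bound and check any proposed solution, so we never report a false one.

The Appendix reduces Subset Sum with $\nu$ numbers to $O(\nu^2)$ inputs of $k$-SUM, for any $2\le k\le\nu$ and any $d\ge k2^{\lceil\nu/k\rceil}$. If the answer is no, none of these inputs has a solution. If it is yes, then with probability at least $1/2$ one of them has exactly one solution. Repetition gives bounded error.

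For (a), take $k=\nu$ and $d=\lceil(2\nu)^{1/\varepsilon}\rceil$. The reduction is polynomial, and $\kappa=\nu-1\le r^\varepsilon$.

For (b), combine the sparsification lemma [16] with the standard reduction from 3-SAT to Subset Sum. This gives $\delta_1>0$ such that Subset Sum with $\nu$ numbers of $O(\nu)$ bits has no bounded-error algorithm running in time $O(2^{\delta_1\nu})$. Take $k=\kappa+1$ and $d=k2^{\lceil\nu/k\rceil}$. Recovery in time $O(L^{\delta\kappa})$ would solve this problem in time

$$\nu^{O_\kappa(1)}\big(2^{c\nu/k}+2^{c\delta\nu}\big),$$

where $c$ is an absolute constant. This is impossible if $\delta<\delta_1/c$ and $k>c/\delta_1$. ∎

## VI. Discussion

Table I summarizes the results for $r=d_1=d_2=d$ and large $d$. Bounds (1) and (2) then read $m>d^2+d$ and $m>3d$.

| Range of $m$ | Generic sources | Coprime identifiable instances, worst case |
|---|---|---|
| $m>d^2+d-\kappa d$, with $\kappa$ fixed | polynomial | $L^{O(\kappa+1)}$; exponent of optimal order under randomized ETH |
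| $m>d^2-d^{1+\varepsilon}$ | polynomial | NP-hard |
| $m>\varepsilon d^2$ | polynomial | NP-hard |
| $m>3d$ | $L^{O(1+d^2/m)}$ | NP-hard |

*Table I. Cost of exact recovery, for fixed $\varepsilon\in(0,1)$. The worst-case algorithm and the reductions are randomized.*

The results have three limits. First, they concern exact data. We have not bounded the sensitivity of the algorithms to noise, and we report no experiments. Second, Theorem 2 does not cover the shared poles allowed by the uniqueness theorem of [1]. Third, our only lower bound for generic sources is the count after Corollary 1, which applies to system (5) alone. We do not know whether another method recovers generic sources in polynomial time from $O(r+d_1+d_2)$ samples.

## VII. Conclusion

The sample bound of [1], introduced as a condition for uniqueness, also governs the cost of computation. For coprime and identifiable instances, the worst-case exponent is proportional to the number of missing blocks of $d_2$ samples, assuming the randomized ETH. For generic sources with $d_2\ge3$, any fixed fraction of the term $rd_2$ suffices for polynomial time as long as (2) holds. Higher levels of the same algorithm reach (2) itself.

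## Appendix: From Subset Sum to uniquely solvable $k$-SUM

Both steps are standard; see [17] for the first and [18] for related lower bounds on $k$-SUM. Let $z_1,\dots,z_\nu$ be positive integers, with target $z_0$.

**Isolation.** Draw weights $\omega_i$ independently and uniformly from $\{1,\dots,2\nu\}$. If a solution exists, then with probability at least $1/2$ the solution of least weight is unique [17]. Put $z_i'=(2\nu^2+1)z_i+\omega_i$, and consider the targets $z_0'=(2\nu^2+1)z_0+\omega$ for $0\le\omega\le2\nu^2$. The solutions for such a target are exactly the original solutions of weight $\omega$. Discard the targets that exceed $\sum_{i\ge1}z_i'$.

**Grouping.** Split $z_1',\dots,z_\nu'$ into $k$ groups of size at most $\lceil\nu/k\rceil$, and put $W=1+k\sum_{i\ge1}z_i'$. For $l=1,\dots,k$ and each distinct subset sum $x$ of group $l$, list the number $x+W(k+1)^l$. Use the target

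$$\sigma=z_0'+W\sum_{l=1}^k(k+1)^l.$$

Suppose that $k$ listed numbers sum to $\sigma$. Reduction modulo $W$ shows that their parts $x$ sum to $z_0'$. Uniqueness of expansions in base $k+1$ then shows that each group is used exactly once. Solvability is therefore preserved in both directions, and a unique solution stays unique.

The list has at most $k2^{\lceil\nu/k\rceil}$ entries. Pad it to length $d$ with new integers larger than $\sigma$. Since $d\ge2k\ge k+2$, the assumptions of Section V hold.
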